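# A Short Proof of the Convergence of Uniform Polyhedral Bounds for Strictly Feasible Copositive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The polyhedral hierarchies of de Klerk and Pasechnik and of Yıldırım give lower and upper bounds on the optimal value of a completely positive program. Yıldırım [Optim. Methods Softw., 27 (2012), pp. 155–173] proved that both bounds converge to the optimal value if the program and its copositive dual are strictly feasible. We give a short, self-contained proof of this theorem. A single convex combination turns a good solution of the lower bounding problem into a solution of the upper bounding problem at the same level. The argument needs neither Pólya's theorem, nor conic strong duality, nor a compactness argument. Under the same assumptions, it bounds the gap at every sufficiently high level $r$ by an explicit constant divided by $r+1$. The underlying lemma also yields the asymptotic exactness of both hierarchies and Yıldırım's tight error bound for standard quadratic optimization.

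**Key words:** Copositive cone, completely positive cone, polyhedral approximation, error bound.

**AMS Subject Classifications:** 90C25, 90C05, 90C20, 15B48.

## 1 Introduction

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices, with inner product $\langle A,B\rangle=\operatorname{trace}(AB)$. The copositive and completely positive cones are the closed convex cones

$$\mathcal C:=\{S\in\mathcal S: u^TSu\ge 0\text{ for all }u\in\mathbb R^n_+\},\qquad \mathcal C^*:=\operatorname{cone}\{uu^T:u\in\mathbb R^n_+\},$$

where "cone" denotes the set of finite nonnegative combinations. By definition, $\langle S,X\rangle\ge0$ whenever $S\in\mathcal C$ and $X\in\mathcal C^*$. Given $A_1,\dots,A_m,C\in\mathcal S$ and $b\in\mathbb R^m$, we study the pair

$$\text{(CoP)}\qquad \mu^*:=\inf\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i,\ i=1,\dots,m,\ \ X\in\mathcal C^*\},$$

$$\text{(CoD)}\qquad \sup\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ \ S\in\mathcal C\Big\}.$$

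A feasible solution is *strictly feasible* if $X\in\operatorname{int}(\mathcal C^*)$, respectively $S\in\operatorname{int}(\mathcal C)$.

Since these problems are intractable in general, one approximates the cones. De Klerk and Pasechnik [5] derived inner polyhedral approximations of $\mathcal C$ from Pólya's theorem, and Bomze and de Klerk [1] estimated their accuracy for quadratic optimization over the simplex. Bundfuss and Dür [2] constructed adaptive approximations from both sides. Yıldırım [11] introduced uniform outer approximations based on rational grids. Together with the cones of [5], they give linear programming bounds $\mu_l^r\le\mu^*\le\mu_u^r$ for $r=0,1,\dots$. The central convergence theorem of that paper [11, Theorem 3.1] states that both bounds tend to $\mu^*$ if (CoP) and (CoD) are strictly feasible.

The proof in [11] follows [2] and treats the two sequences separately. One hierarchy is shown to exhaust $\operatorname{int}(\mathcal C^*)$ by density, separation and compactness. The other exhausts $\operatorname{int}(\mathcal C)$ by the result of [5]. Conic strong duality then supplies a primal-dual optimal pair, and each member of the pair is approached through strictly feasible solutions.

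In this paper, we instead compare the two linear programs directly. Their cones are generated by matrices that differ only on the diagonal, so a small multiple of the identity moves an element of the larger cone into the smaller one. A strictly feasible solution of (CoP) has such a multiple to spare. Mixing it in therefore makes the correction without disturbing the linear constraints. The complete proof consists of Lemma 2.1 and the proof of Theorem 3.1, and it gives $\mu_u^r-\mu_l^r=O(1/r)$. For strictly feasible pairs, this answers the question in [11, Section 4.3] about error bounds for more general copositive programs.

Section 2 contains the lemma and its consequences for the cones. In Section 3, we prove the convergence theorem and discuss the sources of our ingredients. Section 4 treats standard quadratic optimization, and Section 5 concludes the paper.

## 2 A Diagonal Shift between the Two Hierarchies

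Let $e_1,\dots,e_n$ be the unit vectors, $e$ their sum, $E=ee^T$, and $I$ the identity matrix. Write $\Delta_n:=\{u\in\mathbb R^n_+:e^Tu=1\}$. For $r\in\mathbb N=\{0,1,\dots\}$, let

$$\Theta(n,r):=\{z\in\mathbb N^n:e^Tz=r+2\},\qquad \delta(n,r):=\bigcup_{k=0}^r\frac{1}{k+2}\,\Theta(n,k).$$

The approximations of [5] and [11] are, respectively,

$$\mathcal I^r:=\{S\in\mathcal S:\langle S,zz^T-\operatorname{Diag}(z)\rangle\ge0\text{ for all }z\in\Theta(n,r)\},$$

$$\mathcal O^r:=\{S\in\mathcal S:d^TSd\ge0\text{ for all }d\in\delta(n,r)\}.$$

The linear programs are posed over their dual cones, which have the standard descriptions

$$(\mathcal I^r)^*=\operatorname{cone}\{zz^T-\operatorname{Diag}(z):z\in\Theta(n,r)\},\qquad (\mathcal O^r)^*=\operatorname{cone}\{dd^T:d\in\delta(n,r)\}.\tag{1}$$

Thus $(\mathcal O^r)^*$ contains $zz^T$ for each $z\in\Theta(n,r)$. It also contains all nonnegative diagonal matrices, because $e_i\in\delta(n,r)$. For $V\in\mathcal S$, put

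$$h_r(V):=\frac{\langle E,V\rangle}{r+1}.$$

**Lemma 2.1** *Let $r\in\mathbb N$ and $V\in(\mathcal I^r)^*$.*

*(i) We have $(\mathcal O^r)^*\subseteq\mathcal C^*\subseteq(\mathcal I^r)^*$.*

*(ii) We have $Ve\ge0$ and $V+\frac1{r+1}\operatorname{Diag}(Ve)\in(\mathcal O^r)^*$. Hence $h_r(V)\ge0$, and*

$$V+tI\in(\mathcal O^r)^*\quad\text{for all }t\ge h_r(V).\tag{2}$$

*(iii) If $\sigma\ge0$ and $S-\sigma E\in\mathcal C$, then $\langle S,V\rangle\ge\big((r+1)\sigma-\operatorname{trace}(S)\big)\,h_r(V)$.*

**Proof.** (i) The first inclusion is clear from (1). Given $u\in\Delta_n$, let $\xi_1,\dots,\xi_{r+2}$ be independent random vectors, each equal to $e_i$ with probability $u_i$. Their sum $z$ lies in $\Theta(n,r)$, and

$$zz^T-\operatorname{Diag}(z)=\sum_{j\ne k}\xi_j\xi_k^T$$

has expectation $(r+1)(r+2)\,uu^T$. Therefore $uu^T\in(\mathcal I^r)^*$.

(ii) If $V=zz^T-\operatorname{Diag}(z)$ with $z\in\Theta(n,r)$, then $Ve=(r+1)z$, so $V+\frac1{r+1}\operatorname{Diag}(Ve)=zz^T$. The first assertion follows by linearity. The entries of $Ve/(r+1)$ are nonnegative and sum to $h_r(V)$. Adding the nonnegative diagonal matrix $tI-\frac1{r+1}\operatorname{Diag}(Ve)$ thus gives (2).

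(iii) Let $h=h_r(V)$. Since $S-\sigma E\in\mathcal C$ and $V+hI\in\mathcal C^*$,

$$\langle S,V\rangle+h\operatorname{trace}(S)\ \ge\ \sigma\langle E,V+hI\rangle\ \ge\ \sigma(r+1)h.\qquad\square$$

The lemma is all that Section 3 needs. It also gives at once the exactness results of [11, Theorems 2.1 and 2.2] and [5].

**Theorem 2.1** *The following relations hold.*

*(a) $\mathcal O^0\supseteq\mathcal O^1\supseteq\dots$ and $\bigcap_r\mathcal O^r=\mathcal C$.*

*(b) $(\mathcal O^0)^*\subseteq(\mathcal O^1)^*\subseteq\dots$, and their union contains $\operatorname{int}(\mathcal C^*)$ and has closure $\mathcal C^*$.*

*(c) $\operatorname{int}(\mathcal C)\subseteq\bigcup_r\mathcal I^r\subseteq\mathcal C$.*

**Proof.** The cones in (a) and (b) are nested because the grids $\delta(n,r)$ are. Lemma 2.1(i) gives $\mathcal I^r\subseteq\mathcal C\subseteq\mathcal O^r$.

(a) For $u\in\Delta_n$, (2) gives $uu^T+\frac1{r+1}I\in(\mathcal O^r)^*$. So every $S\in\mathcal O^r$ satisfies $u^TSu\ge-\operatorname{trace}(S)/(r+1)$. Let $r\to\infty$.

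(b) If $X-\varepsilon I\in\mathcal C^*$ with $\varepsilon>0$, then (2) gives $X\in(\mathcal O^r)^*$ once $r+1\ge\langle E,X\rangle/\varepsilon$. Moreover, every $X\in\mathcal C^*$ is the limit of $X+h_r(X)I\in(\mathcal O^r)^*$.

(c) If $S-\sigma E\in\mathcal C$ with $\sigma>0$, then Lemma 2.1(iii) gives $S\in\mathcal I^r$ once $r+1\ge\operatorname{trace}(S)/\sigma$. $\square$

## 3 Convergence of the Lower and Upper Bounds

The bounds of [11] are

$$\mu_l^r:=\inf\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i,\ i=1,\dots,m,\ \ X\in(\mathcal I^r)^*\},\tag{3}$$

$$\mu_u^r:=\inf\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i,\ i=1,\dots,m,\ \ X\in(\mathcal O^r)^*\}.\tag{4}$$

By Lemma 2.1(i), $\mu_l^r\le\mu^*\le\mu_u^r$. It therefore suffices to bound their difference.

**Theorem 3.1** *Suppose that $\hat X$ is strictly feasible for (CoP) and $(\hat y,\hat S)$ is strictly feasible for (CoD). Then $\mu^*$ is finite and*

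$$\lim_{r\to\infty}\mu_l^r=\lim_{r\to\infty}\mu_u^r=\mu^*.$$

*More precisely, choose $\varepsilon,\sigma>0$ with $\hat X-\varepsilon I\in\mathcal C^*$ and $\hat S-\sigma E\in\mathcal C$, and put $\gamma:=\langle\hat S,\hat X\rangle$ and $\kappa:=\gamma/(\varepsilon\sigma)$. If $r+1>\kappa$, then both bounds are finite and*

$$\mu_u^r-\mu_l^r\le\frac{\kappa\gamma}{r+1}.\tag{5}$$

**Proof.** Let $\tau:=\operatorname{trace}(\hat S)$. From $\hat S_{ii}\ge\sigma$ and $\langle\hat S,\hat X-\varepsilon I\rangle\ge0$, we get $0<\tau\le\gamma/\varepsilon=\kappa\sigma$. Hence, for $r+1>\kappa$,

$$\theta:=\frac{\kappa}{r+1}\in(0,1)\qquad\text{and}\qquad\rho:=(r+1)\sigma-\tau>0.$$

Lemma 2.1(iii) now reads

$$\langle\hat S,V\rangle\ge\rho\,h_r(V)\ge0\qquad\text{for all }V\in(\mathcal I^r)^*.\tag{6}$$

Every $Y$ that satisfies the linear constraints has $\langle C,Y\rangle=b^T\hat y+\langle\hat S,Y\rangle$. So $\mu_l^r\ge b^T\hat y$ by (6). Since $\hat X$ is feasible for (3), the infimum in (3) may be restricted to feasible $Y$ with $\langle\hat S,Y\rangle\le\gamma$. Take any such $Y$ and define

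$$X:=(1-\theta)Y+\theta\hat X,\qquad V:=X-\theta\varepsilon I=(1-\theta)Y+\theta(\hat X-\varepsilon I).$$

Then $X$ satisfies the linear constraints, $\langle\hat S,X\rangle\le\gamma$, and $V\in(\mathcal I^r)^*$ by Lemma 2.1(i). Using (6) and $\gamma=\theta\varepsilon(r+1)\sigma$, we find

$$\rho\,h_r(V)\le\langle\hat S,V\rangle\le\gamma-\theta\varepsilon\tau=\rho\,\theta\varepsilon.$$

Thus $h_r(V)\le\theta\varepsilon$, and (2) gives $X=V+\theta\varepsilon I\in(\mathcal O^r)^*$. So $X$ is feasible for (4), and

$$\mu_u^r\le\langle C,X\rangle=\langle C,Y\rangle+\theta\big(\gamma-\langle\hat S,Y\rangle\big)\le\langle C,Y\rangle+\theta\gamma.$$

Taking the infimum over $Y$ proves (5). Both limits follow from $\mu_l^r\le\mu^*\le\mu_u^r$. $\square$

In [11], $\mu^*$ is introduced as the common optimal value of (CoP) and (CoD). Our proof does not use the equality of these values, and in fact recovers it. By linear programming duality, for $r+1>\kappa$,

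$$\mu_l^r=\max\Big\{b^Ty:\ C-\sum_{i=1}^m y_iA_i\in\mathcal I^r\Big\}.$$

Since $\mathcal I^r\subseteq\mathcal C$, weak duality places the value of (CoD) between $\mu_l^r$ and $\mu^*$. It therefore equals $\mu^*$.

### 3.1 Relations to Earlier Arguments

The ingredients of Lemma 2.1 have the following sources.

- Part (i) is known from [5]. Its proof here is the multinomial sampling argument of Nesterov [10] and of de Klerk, Laurent and Sun [4].
- The identity in part (ii) relates two draws from an urn with and without replacement. It underlies the finite de Finetti theorem of Diaconis and Freedman [6] and is displayed in [3, Eq. (4.7)], where it is credited to earlier work. Scalar forms occur in [1, Theorem 3.1] and [11, Theorem 4.1].
- Part (iii) is a variant of the estimate in [1], with the trace in place of the largest diagonal entry.

Navascués, Owari and Plenio [9] used the idea of perturbing an outer hierarchy into an inner one for separable quantum states. Mixing with a strictly feasible point is a standard device, and it appears in both [2] and [11].

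Our contribution is to let that mixture supply the diagonal shift, so that (3) and (4) are compared at the same level. The two exhaustion results behind the proof in [11] can each be proved briefly, the one for $\mathcal I^r$ by the computation in [1]. Even then, that route needs both results, conic strong duality, and two limiting arguments. The proof above replaces all of these with Lemma 2.1 and one convex combination.

Among later works, Gouveia, Pong and Saee [7] prove convergence for other inner approximations of $\mathcal C^*$ by limiting and duality arguments. Kirschner and de Klerk [8] obtain an $O(1/r)$ rate for linear programming lower bounds on moment problems over the simplex. They assume a bound on the total mass and a dual optimal solution, and they invoke a quantitative form of Pólya's theorem. Their result is the closest precedent for the lower half of (5), but it does not treat the upper bounds. We are not aware of an earlier two-sided estimate of the form (5) for general strictly feasible pairs.

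## 4 Standard Quadratic Optimization

Let $Q\in\mathcal S$, and consider (CoP) with $C=Q$ and the single constraint $\langle E,X\rangle=1$. The feasible matrices are the convex combinations of the matrices $uu^T$ with $u\in\Delta_n$, so $\mu^*=\min_{u\in\Delta_n}u^TQu$. Here the constraint can be restored by rescaling after the diagonal shift. This gives [11, Theorem 4.1] at every level, by a matrix form of the original computation.

**Theorem 4.1** *For this problem and every $r\in\mathbb N$,*

$$\mu_u^r-\mu_l^r\le\frac{1}{r+1}\Big(\max_iQ_{ii}-\mu^*\Big)\le\frac1{r+1}\Big(\max_{u\in\Delta_n}u^TQu-\mu^*\Big).\tag{7}$$

**Proof.** Let $Y$ be feasible for (3). By Lemma 2.1(ii), $Ye\in\Delta_n$, and the matrix

$$\frac{(r+1)Y+\operatorname{Diag}(Ye)}{r+2}$$

is feasible for (4). Hence $(r+2)\mu_u^r\le(r+1)\langle Q,Y\rangle+\max_iQ_{ii}$. Take the infimum over $Y$ and use $\mu_u^r\ge\mu^*$ to obtain the first inequality. The second holds because $Q_{ii}=e_i^TQe_i$. $\square$

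The bound is attained, as the edgeless case of the stable set example in [11] shows. Let $n\ge2$ and $Q=I$, so that $\mu^*=1/n$. If $n$ divides $r+2$, put $z=\frac{r+2}{n}e$. Then

$$Y=\frac{zz^T-\operatorname{Diag}(z)}{(r+1)(r+2)}$$

is feasible for (3), and $\langle I,Y\rangle=\frac1n-\frac{1-1/n}{r+1}$. Equality therefore holds in (7).

This instance satisfies the hypotheses of Theorem 3.1: take $(\hat y,\hat S)=(0,I)$ and any suitably scaled $\hat X\in\operatorname{int}(\mathcal C^*)$. Consequently, the order $1/r$ in (5) cannot be improved in general.

## 5 Concluding Remarks

We derived Yıldırım's convergence theorem, under its original hypotheses, from a diagonal shift between the two hierarchies. The proof is constructive: for $r+1>\kappa$, mixing an optimal solution of (3) with $\hat X$ at weight $\kappa/(r+1)$ gives a feasible solution of (CoP) whose value is within $\kappa\gamma/(r+1)$ of $\mu^*$.

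The constants depend on the strictly feasible solutions and may be large. Some regularity assumption is unavoidable, since otherwise (4) can be infeasible at every level even though (CoP) is feasible [11, Section 3]. We have not revisited the closed-form expressions for the stable set problem in [11].
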